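# Minimax Convergence Rates for Noisy Data at Arbitrary Scattered Points

Claude

*Autonomous unpublished manuscript*

Suppose that a function in a ball of $W^m_p(\Omega)$ is observed with i.i.d. Gaussian errors at $n$ points, about which nothing is assumed. Here $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain and $m>d/p$ is an integer. We determine the minimax error of recovering the $k$th derivatives in $L_q(\Omega)$, for all $1\le p,q\le\infty$ and $0\le k<m$ with $m-k>d/p-d/q$. Up to factors independent of the points, the noise level and the radius of the ball, it is the level at which an explicit sum over dyadic cubes falls to one. The points enter only through their number in each cube, and no logarithmic factor is lost. We also determine, up to constants, the minimax error at every sufficiently high confidence level, and the errors that one estimator can attain simultaneously on a chain of nested Sobolev balls.

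## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. For an integer $j\ge0$ and $1\le s\le\infty$ we write

$$|u|_{j,s,A}=\big\|\,|\nabla^ju|\,\big\|_{L_s(A)},\qquad \|u\|_{j,s,A}=\sum_{i\le j}|u|_{i,s,A},$$

and we omit $A$ when $A=\Omega$. Fix integers $0\le k<m$ and exponents $1\le p,q\le\infty$ with

$$m>d/p,\qquad \gamma:=m-k-d/p+d/q>0. \tag{1.1}$$

Then $W^m_p(\Omega)$ embeds compactly in $C(\overline\Omega)$ and in $W^k_q(\Omega)$. An unknown element of the ball

$$\mathcal K=\{f\in W^m_p(\Omega):\ \|f\|_{m,p}\le L\} \tag{1.2}$$

is observed through $z_i=f(t_i)+\varepsilon_i$, $i=1,\dots,n$. The errors are independent $N(0,v^2)$ variables with $v>0$. The design $T=(t_1,\dots,t_n)$ is any list of points of $\Omega$, with repetitions allowed.

For $p=q=2$, Utreras [17] proved that the thin plate smoothing spline $\sigma_\lambda$ satisfies

$$\mathbb E|f-\sigma_\lambda|_{k,2}^2\le C\Big(\lambda^{(m-k)/m}|f|_{m,2}^2+\frac{v^2}{n\lambda^{(2k+d)/2m}}\Big) \tag{1.3}$$

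for small $\lambda\ge n^{-2m/d}$. He assumed that the fill distance of $T$ is at most a constant times its separation. This excludes clustered, repeated and independent random points. It leaves open what accuracy a given design permits, and which of its features decide this.

We answer both questions by computing the minimax errors

$$R=\inf_{\hat f}\sup_{f\in\mathcal K}\big(\mathbb E|\hat f-f|_{k,q}^2\big)^{1/2},$$

$$R_\tau=\inf\Big\{r:\ \text{some }\hat f\text{ has }\sup_{f\in\mathcal K}\mathbb P(|\hat f-f|_{k,q}>r)\le e^{-\tau}\Big\}.$$

Here $\hat f$ ranges over all measurable functions of the data. Note that the error is measured on all of $\Omega$, including the parts where data are scarce.

For regular designs the rates go back to Stone [16] and Nemirovski [13]. DeVore, Nowak, Parhi, Petrova and Siegel [5] found the dependence on $v$ for the best design in a cube, for Besov balls with $k=0$ and $q<p(2m+d)/d$. For exact data, $k=0$ and convex $\Omega$, Krieg and Sonnleitner [11] described the error of an arbitrary design by its distance function. With noise, non-uniform designs have been studied under hypotheses on the design law; see [1, 10, 18]. For ellipsoids and quadratic loss, which corresponds to $p=q=2$, Pathak, Wainwright and Xiao [14] express the minimax error by a matrix optimization problem. We know of no earlier description of $R$ that holds for every design and general $p,q$.

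Let $\mathcal D$ be the set of half-open dyadic cubes $Q\subset\Omega$ of side $\ell_Q\le1$. Let $n_Q$ be the number of $t_i$ in $Q$, and put $\nu=v^{-2}\sum_i\delta_{t_i}$, so that $\nu(Q)=n_Q/v^2$. For $\rho>0$ define

$$H_Q(y)=\rho\,y^{1/q}\ell_Q^{\,k-d/q},\qquad Y_Q=\{y\in(0,1]:\ H_Q(y)\le L\,y^{1/p}\ell_Q^{\,m-d/p}\},$$

$$\phi_Q=\sup_{y\in Y_Q}\,y\exp\big(-H_Q(y)^2\nu(Q)\big),\qquad \Phi(\rho)=\sum_{Q\in\mathcal D}\phi_Q, \tag{1.4}$$

$$\rho_*=\inf\{\rho>0:\ \Phi(\rho)\le1\}. \tag{1.5}$$

We use the conventions $y^{1/\infty}=1$ and $\sup\emptyset=0$.

These quantities have a simple meaning when $p$ and $q$ are finite. A bump of height $H_Q(y)$ on $Q$ produces a fraction $y$ of the error $\rho^q$. The condition $y\in Y_Q$ says that it uses at most the same fraction of the budget $L^p$. The exponential is roughly the frequency with which noise imitates the bump.

We need one more quantity. A *system* is a family $\mathbf h=(h_Q)_{Q\in\mathcal D}$ of nonnegative numbers supported on finitely many pairwise disjoint cubes. Put

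$$[\mathbf h]_{j,s}=\big\|(\ell_Q^{\,d/s-j}h_Q)_Q\big\|_{\ell_s},$$

$$\omega(\tau)=\sup\Big\{[\mathbf h]_{k,q}:\ [\mathbf h]_{m,p}\le L,\ \sum_Qh_Q^2\,\nu(Q)\le\tau\Big\}. \tag{1.6}$$

This is a discrete form of the modulus of continuity of Donoho and Liu [7].

**Theorem 1.1.** *Assume (1.1). There are constants $c,C,\tau_0>0$, depending only on $\Omega,m,k,p,q$, such that for every design, every $v>0$ and every $L>0$,*

$$c\rho_*\le R\le C\rho_*, \tag{1.7}$$

$$c\big(\rho_*+\omega(\tau)\big)\le R_\tau\le C\big(\rho_*+\omega(\tau)\big)\qquad(\tau\ge\tau_0). \tag{1.8}$$

*All the upper bounds are attained by one estimator, which depends neither on $v$ nor on $\tau$.*

That estimator uses the ball $\mathcal K$. The second theorem gives, for every design, the cost of choosing the amount of smoothing from the data.

**Theorem 1.2.** *Let $\mathcal K_0\subset\dots\subset\mathcal K_J$ be balls of the form (1.2). Suppose that their pairs $(m,p)$ lie in a fixed finite set and satisfy (1.1) for the same $k$ and $q$. Let $\rho_j$ and $\omega_j$ be the quantities (1.5) and (1.6) for $\mathcal K_j$. Given $0<a_0\le\dots\le a_J$, put $\tau_j=1+\log(a_j/a_0)$.*

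(i) *If $\rho_j+\omega_j(\tau_j)\le a_j$ for all $j$, then one estimator has root mean square error at most $Ca_j$ on $\mathcal K_j$ for all $j$.*

(ii) *If one estimator has root mean square error at most $a_j$ on $\mathcal K_j$ for all $j$, then $\rho_j+\omega_j(\tau_j)\le Ca_j$ for all $j$.*

*The constant $C$ depends only on $\Omega$, $k$, $q$ and the finite set of pairs.*

Section 2 contains the elementary properties of $\Phi$ and introduces a measure of the size of a residual. In Section 3 this measure is shown to control Sobolev semi-norms for every design. The upper bounds follow in Section 4 and the lower bounds in Section 5. Theorem 1.2 is proved in Section 6. In Section 7 we evaluate the formula, in particular for samples from an arbitrary distribution.

## 2. Basic Properties

Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $\Omega,m,k,p,q$. Definitions (1.4) and (1.5) make sense for any finite measure $\nu$. We write $\Phi_\nu$ and $\rho_*(\nu)$ when the measure varies.

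For $p\ne q$ put

$$1/\mu=1/q-1/p,\qquad w_Q=(L\ell_Q^\gamma/\rho)^\mu .$$

The condition defining $Y_Q$ reads $y^{1/q-1/p}\le L\ell_Q^\gamma/\rho$. If $q\ge p$ and $L\ell_Q^\gamma<\rho$, then $Y_Q$ is empty. In all other cases

$$Y_Q=(0,\min(1,w_Q)]\ \ (q<p),\qquad Y_Q=(0,1]\ \ (q=p),\qquad Y_Q=[w_Q,1]\ \ (q>p). \tag{2.1}$$

When $q<p$ we have $\gamma\mu=d+(m-k)\mu\ge d+1$, and hence

$$\sum_{Q'\subset Q}w_{Q'}\le2w_Q. \tag{2.2}$$

**Lemma 2.1.** *The function $\Phi$ is finite and nonincreasing, and $0<\rho_*<\infty$. Moreover:*

(i) *$\Phi(\rho/\Lambda)\ge2\Phi(\rho)$, where $\Lambda=2^{\gamma+d}$;*

(ii) *for $K\ge1$, $\Phi(\rho)\le K$ implies $\rho_*\le C_K\rho$, and $\Phi(\rho)\ge1/K$ implies $\rho\le C_K\rho_*$;*

(iii) *$\rho_*(\nu/K)\le\sqrt K\,\rho_*(\nu)$ for $K\ge1$.*

*Proof.* For $q\ge p$ only finitely many terms are nonzero. For $q<p$ the sum converges by (2.2). Increasing $\rho$ shrinks $Y_Q$ and multiplies $H_Q$ by the same factor as $\rho$. This gives monotonicity, and also $\Phi_{\nu/K}(\sqrt K\rho)\le\Phi_\nu(\rho)$, which is (iii).

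Let $Q'$ be one of the $2^d$ children of $Q$, and let $y\in Y_Q$ at level $\rho$. At level $\rho/\Lambda$ we have $y\in Y_{Q'}$, and $H_{Q'}(y)$ is at most the original $H_Q(y)$. Since $\nu(Q')\le\nu(Q)$, we obtain (i). Finally, $\Phi(\rho)>0$ for small $\rho$, so iteration of (i) gives (ii) and $0<\rho_*<\infty$. ∎

For $\mathbf u\in\mathbb R^n$ and $n_Q>0$, let $\bar u_Q$ be the mean of the $u_i$ with $t_i\in Q$. We define

$$N(\mathbf u)=\sup\big\{[\mathbf h]_{k,q}:\ [\mathbf h]_{m,p}\le L,\ \ h_Q\le|\bar u_Q|\text{ whenever }n_Q>0\big\}. \tag{2.3}$$

For a function $u$ we write $\mathbf u=(u(t_1),\dots,u(t_n))$.

**Lemma 2.2.** *The function $N$ is even, subadditive and continuous, and $N(\mathbf u)\ge N(0)>0$. If $\sum u_i^2\le v^2\tau$, then $N(\mathbf u)\le\omega(\tau)$. Also $\omega(K\tau)\le\sqrt K\,\omega(\tau)$ for $K\ge1$.*

*Proof.* Suppose $[\mathbf h]_{m,p}\le L$ and that $\mathbf h$ is supported on cubes of side at most $b\le1$. Then

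$$[\mathbf h]_{k,q}\le CL\,b^{\min(\gamma,\,m-k)}. \tag{2.4}$$

For $q\ge p$ this follows from $\ell_p\subset\ell_q$. For $q<p$ it follows from Hölder's inequality and $\sum\ell_Q^d\le|\Omega|$. In particular $N$ and $\omega$ are finite.

Let $\mathbf h$ be feasible in (2.3) for $\mathbf u+\mathbf u'$. Put $h'_Q=\min(h_Q,|\bar u_Q|)$ on occupied cubes and $h'_Q=h_Q$ on empty ones, and let $\mathbf h''=\mathbf h-\mathbf h'$. Then $\mathbf h'$ is feasible for $\mathbf u$ and $\mathbf h''$ is feasible for $\mathbf u'$. This proves subadditivity.

Moreover $h''_Q\le\max_i|u_i'|$ for all $Q$. Only finitely many cubes have side larger than $b$, so (2.4) shows that $[\mathbf h'']_{k,q}\to0$ uniformly as $\mathbf u'\to0$. This proves continuity. Evenness and $N(\mathbf u)\ge N(0)$ are clear, and $N(0)>0$ because some cube is empty.

For disjoint cubes, $\sum\bar u_Q^2\,n_Q\le\sum u_i^2$, which gives the bound by $\omega(\tau)$. The last assertion follows on dividing a system by $\sqrt K$. ∎

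The next lemma links systems with the sum $\Phi$.

**Lemma 2.3.** *If $[\mathbf h]_{m,p}\le L$ and $[\mathbf h]_{k,q}>4\rho$, then*

$$\sum_Q\phi_Q\exp\big(h_Q^2\,\nu(Q)/16\big)\ge\tfrac34. \tag{2.5}$$

*Proof.* Put $\mathbf h'=\rho\,\mathbf h/[\mathbf h]_{k,q}$. Then $h'_Q\le h_Q/4$ and $[\mathbf h']_{m,p}\le L/4$. It suffices to find a set of cubes and numbers $y_Q\in Y_Q$ with $H_Q(y_Q)=h'_Q$ and $\sum y_Q\ge3/4$, because then $y_Q\le\phi_Q\exp(h_Q^2\nu(Q)/16)$.

If $q=\infty$, take a cube with $\ell_Q^{-k}h'_Q=\rho$, and take $y_Q=1$.

If $q<\infty$, define $y_Q$ on the support of $\mathbf h$ by $H_Q(y_Q)=h'_Q$. Then $\sum y_Q=1$. If $y_Q\notin Y_Q$, we have $y_Q^{1/p}<\ell_Q^{\,d/p-m}h'_Q/L$. This is impossible for $p=\infty$. For $p<\infty$ the sum of all such $y_Q$ is at most $4^{-p}\le1/4$, and we discard them. ∎

## 3. Sobolev Semi-norms and Local Averages

In this section we compare $|g|_{k,q}$ with the values of $g$ on $T$. The result takes the place of [17, Theorem 3.4], and it needs no hypothesis on $T$. We denote by $\mathcal P_{m-1}$ the polynomials of degree less than $m$.

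**Lemma 3.1.** *There are constants $r_0,c_1\in(0,1]$ and $C_1$ such that the following holds for every ball $B=B(x,r)$ with $x\in\Omega$ and $r\le r_0$.*

(i) *For each $g\in W^m_p(B)$ there is $P\in\mathcal P_{m-1}$ with*

$$\sup_B|g-P|+r^{k-d/q}|g-P|_{k,q,B}\le C_1r^{m-d/p}|g|_{m,p,B}.$$

(ii) *Each $P\in\mathcal P_{m-1}$ satisfies $r^{k-d/q}|P|_{k,q,B}\le C_1\sup_B|P|$. Moreover there is $Q\in\mathcal D$ with $Q\subset B$ and $\ell_Q\ge c_1r$ on which $|P|\ge c_1\sup_B|P|$.*

*Proof.* Part (i) is the Bramble–Hilbert lemma [3, Chapter 4] combined with the embeddings given by (1.1), rescaled from the unit ball. The first statement of (ii) is equivalence of norms on $\mathcal P_{m-1}$.

By the cone condition, $B\cap\Omega$ contains a ball $B(x',2cr)$ when $r\le r_0$. Equivalence of norms gives a point $x''\in B(x',cr)$ with $|P(x'')|\ge c'\sup_B|P|$. It also gives $|\nabla P|\le Cr^{-1}\sup_B|P|$ on $B$. We take for $Q$ a dyadic cube containing $x''$ whose side is comparable to a sufficiently small fixed multiple of $r$. ∎

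**Theorem 3.2.** *Let $\|g\|_{m,p}\le2L$. There is a system $\mathbf h$ such that*

$$[\mathbf h]_{m,p}\le L,\qquad |g|\ge h_Q\text{ on each }Q,\qquad |g|_{k,q}\le C[\mathbf h]_{k,q}.$$

*Consequently, for every design,*

$$|g|_{k,q}\le C\,N(\mathbf g). \tag{3.1}$$

*Proof.* By Stein's extension theorem [15, Chapter VI] we may suppose that $g$ is continuous on $\mathbb R^d$, with $\|g\|_{m,p,\mathbb R^d}\le CL$ and $|g|\le CL$. Put

$$M(x,r)=\sup_{B(x,r)}|g|,\qquad e(x,r)=r^{m-d/p}|g|_{m,p,B(x,r)}.$$

If $p=\infty$, put $e(x,r)=r^m|g|_{m,\infty,\mathbb R^d}$ instead. Both functions are continuous in $r$, and $e(x,r)\to0$ as $r\to0$.

Let $K=4C_1/c_1$. For $x\in\Omega$ with $g(x)\ne0$, let $r(x)$ be the largest $r\le r_0$ such that $M(x,r)\ge Ke(x,r)$. Equality holds at $r(x)$ unless $r(x)=r_0$.

Write $B=B(x,r(x))$ and $M=M(x,r(x))$. The polynomial of Lemma 3.1(i) satisfies $\sup_B|g-P|\le c_1M/4$, so $3M/4\le\sup_B|P|\le2M$. Lemma 3.1(ii) gives a cube $Q\subset B$, of side comparable to $r(x)$, on which

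$$|g|\ge h_Q:=c_1M/2 .$$

The two parts of the lemma also give

$$|g|_{k,q,B}\le C\,\ell_Q^{\,d/q-k}h_Q. \tag{3.2}$$

If $r(x)<r_0$ and $p<\infty$, the equality $M=Ke$ yields

$$\ell_Q^{\,d/p-m}h_Q\le C|g|_{m,p,B}. \tag{3.3}$$

If $r(x)=r_0$ or $p=\infty$, the left side of (3.3) is at most $CL$.

By the Besicovitch covering theorem [9, Section 1.5], the set $\{x\in\Omega:g(x)\ne0\}$ is covered by at most $C$ countable families of the closed balls $\overline B$, each family being disjoint. Also $\nabla^kg=0$ almost everywhere on $\{g=0\}$, by repeated use of the first order statement in [9, Section 4.2]. Hence there is a finite disjoint family of these balls with

$$\big\|(|g|_{k,q,B})_B\big\|_{\ell_q}\ge c\,|g|_{k,q}.$$

At most $C$ of them have radius $r_0$. The corresponding numbers $h_Q$ form a system. By (3.2) and (3.3) it satisfies $|g|_{k,q}\le C[\mathbf h]_{k,q}$ and $[\mathbf h]_{m,p}\le CL$. Dividing it by a constant proves the first assertion.

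If $h_Q>0$, the continuous function $g$ has constant sign on $Q$. Thus $|\bar g_Q|\ge h_Q$ whenever $n_Q>0$, and (3.1) follows. ∎

Covering by regions on which $g$ dominates its local polynomial error is an idea of Nemirovski [13, Chapter 2], who used it on regular grids. The point here is to keep the whole system $\mathbf h$, which is built without reference to the design.

## 4. Upper Bounds for Noisy Data

Choose $u_1,u_2,\dots\in\mathcal K$ whose vectors of values are dense in $\{\mathbf u:u\in\mathcal K\}$. We define $\hat f=u_j$, where $j$ is the first index such that

$$N(\mathbf u_j-\mathbf z)\le2\inf_{u\in\mathcal K}N(\mathbf u-\mathbf z). \tag{4.1}$$

By Lemma 2.2 this index exists and is a measurable function of $\mathbf z$. The definition does not involve $v$.

If $f\in\mathcal K$, the infimum in (4.1) is at most $N(\boldsymbol\varepsilon)$. Theorem 3.2 and subadditivity therefore give, for every value of the noise,

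$$|\hat f-f|_{k,q}\le C\big(N(\hat{\mathbf f}-\mathbf z)+N(\boldsymbol\varepsilon)\big)\le 3C\,N(\boldsymbol\varepsilon). \tag{4.2}$$

**Theorem 4.1.** *For every $f\in\mathcal K$ and every $\tau>0$,*

$$\mathbb P\Big(|\hat f-f|_{k,q}>C\big(\rho_*+\omega(\tau)\big)\Big)\le e^{-\tau}. \tag{4.3}$$

*Moreover $\omega(1)\le C\rho_*$ and $\mathbb E|\hat f-f|_{k,q}^2\le C\rho_*^2$.*

*Proof.* Take $\rho=2\Lambda^2\rho_*$, so that $\Phi(\rho)\le1/4$ by Lemma 2.1. For occupied cubes, $\xi_Q=\bar\varepsilon_Q\,\nu(Q)^{1/2}$ is a standard normal variable. For empty cubes put $\xi_Q=0$.

If $N(\boldsymbol\varepsilon)>4\rho$, Lemma 2.3 gives $\sum_Q\phi_Qe^{\xi_Q^2/16}\ge3/4$. Since $\mathbb E e^{\xi_Q^2/16}\le(8/7)^{1/2}$, Markov's inequality yields

$$\mathbb P\big(N(\boldsymbol\varepsilon)>4\rho\big)\le\tfrac32\Phi(\rho)<\tfrac12 .$$

We now use the Gaussian isoperimetric inequality [2]. If a closed set contains $\boldsymbol\varepsilon$ with probability at least $1/2$, then its Euclidean neighbourhood of radius $v\sqrt{2\tau}$ contains $\boldsymbol\varepsilon$ with probability at least $1-e^{-\tau}$. Apply this to the set $\{N\le4\rho\}$. On its neighbourhood, Lemma 2.2 gives

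$$N\le4\rho+\omega(2\tau)\le4\rho+\sqrt2\,\omega(\tau).$$

Together with (4.2), this proves (4.3).

If $\omega(1)>4\rho$, Lemma 2.3 would give $e^{1/16}\Phi(\rho)\ge3/4$, which is false. Thus $\omega(\tau)\le4\rho\sqrt\tau$ for $\tau\ge1$. Integration of (4.3) gives the last assertion. ∎

*Remark.* Let $p=2$, and suppose that the fill distance of $T$ is below a constant depending only on $\Omega$ and $m$. By Duchon's estimates [8], the thin plate spline $s$ interpolating $\hat f$ on $T$ satisfies $\|s\|_{m,2}\le CL$. Since $N$ depends only on values on $T$, inequality (3.1) applied to $(s-f)/C$ shows that (4.2) also holds for $s$. The optimal estimator may then be taken to be a thin plate spline with knots in $T$. The problem (4.1) is not convex in general, and we make no claim about its computational cost.

## 5. Lower Bounds

Fix a nonzero $\psi\in C_0^\infty((0,1)^d)$ with $0\le\psi\le1$. For $Q\in\mathcal D$, let $Q^-$ be a child of $Q$ of least $\nu$-measure. Let $\psi_Q$ be the copy of $\psi$ translated and dilated onto $Q^-$. Then

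$$|\nabla^j\psi_Q|\le C\ell_Q^{-j}\,1_{Q^-}\qquad(j\le m), \tag{5.1}$$

$$|\nabla^k\psi_Q|\ge c_2\ell_Q^{-k}\quad\text{on a subset of }Q^-\text{ of volume at least }c_2\ell_Q^d. \tag{5.2}$$

Below, $\kappa\le1/2$ is a sufficiently small constant. We write $\mathbb P_g$ for the law of the data when $f=g$, and $Z_g=d\mathbb P_g/d\mathbb P_0$. A direct computation gives

$$\mathbb E_0[Z_gZ_{g'}]=\exp\int gg'\,d\nu. \tag{5.3}$$

**Lemma 5.1.** *For every $\tau>0$ there is $g\in\mathcal K$ with $|g|_{k,q}\ge c\,\omega(\tau)$ such that every event $A$ satisfies*

$$\mathbb P_g(A)^2\le e^{\tau/4}\,\mathbb P_0(A). \tag{5.4}$$

*Proof.* Take a system that is feasible in (1.6) and has $[\mathbf h]_{k,q}\ge\omega(\tau)/2$. Put $g=\kappa\sum h_Q\psi_Q$. The supports are disjoint, so (5.1) and (5.2) give $g\in\mathcal K$ and the lower bound on $|g|_{k,q}$. Since $\int g^2d\nu\le\tau/4$, the Cauchy–Schwarz inequality and (5.3) give (5.4). ∎

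The main lower bound uses sparse random sums of bumps, in the manner of Donoho and Johnstone [6]. For a general design, $\Phi$ may collect contributions from many scales. The cubes that carry it can be nested and can share observations. Placing each bump in the lightest child is what allows us to use them together.

**Theorem 5.2.** *There are constants $c,c_*>0$ such that every estimator satisfies*

$$\sup_{f\in\mathcal K}\mathbb P_f\big(|\hat f-f|_{k,q}\ge c\rho_*\big)\ge c_* .$$

*Proof.* Let $\rho=\rho_*/2$, so that $\Phi(\rho)>1$.

(a) *The case $q=\infty$.* Here $\phi_Q=\exp(-\rho^2\ell_Q^{2k}\nu(Q))$ if $L\ell_Q^\gamma\ge\rho$, and $\phi_Q=0$ otherwise. Let $b$ be the least dyadic number with $Lb^\gamma\ge\rho$. A cube of side $2^jb$ contains $2^{jd}$ cubes of side $b$, and each of them has a term at least as large as its own. Hence

$$S:=\sum_{\ell_Q=b}\phi_Q>1/2 .$$

For $\ell_Q=b$ put $g_Q=\kappa\rho b^k\psi_Q$. These functions belong to $\mathcal K$, have disjoint supports, and have a common semi-norm $G=|g_Q|_{k,\infty}\ge c\rho$. Let $\overline{\mathbb P}=S^{-1}\sum_{\ell_Q=b}\phi_Q\mathbb P_{g_Q}$. By (5.3),

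$$\mathbb E_0\big(d\overline{\mathbb P}/d\mathbb P_0\big)^2\le1+S^{-2}\sum_{\ell_Q=b}\phi_Q^2\,e^{\int g_Q^2d\nu}\le1+S^{-1}\le3 .$$

Thus the event $A=\{|\hat f|_{k,\infty}\ge G/2\}$ satisfies $\overline{\mathbb P}(A)^2\le3\mathbb P_0(A)$. Either $\mathbb P_0(A)\ge1/12$, or $\mathbb P_{g_Q}(A^c)\ge1/2$ for some $Q$. In both cases the theorem follows.

(b) *Selection of cubes when $q<\infty$.* The function $y\mapsto y\exp(-H_Q(y)^2\nu(Q))$ increases while $H_Q(y)^2\nu(Q)<q/2$ and decreases afterwards. If $Y_Q\ne\emptyset$, its maximum over $Y_Q$ is therefore attained at some $y_Q$. Write $H_Q=H_Q(y_Q)$. By (2.1), one of the following holds:

1. $H_Q^2\nu(Q)=q/2$;
2. $y_Q=1$ and $H_Q^2\nu(Q)<q/2$;
3. $q<p$, $y_Q=w_Q$ and $H_Q^2\nu(Q)<q/2$;
4. $q>p$ and $y_Q=w_Q$.

Put $\beta_Q=\ell_Q^{-k}H_Q$, so that $\beta_Q^q\ell_Q^d=\rho^qy_Q$. We claim that there are a finite family $\mathcal F$ and constants $c_3\le1/2$ and $\zeta>1$ such that

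$$\sum_{Q\in\mathcal F}\phi_Q\ge2c_3, \tag{5.5}$$

$$\beta_{Q_1}\ge\zeta\beta_{Q_2}\quad\text{whenever }Q_1,Q_2\in\mathcal F\text{ and }Q_1\subset Q_2^-. \tag{5.6}$$

If there is a cube of type 2, it has $\phi_Q\ge e^{-q/2}$, and we take that cube alone. Otherwise one of the types 1, 3, 4 contributes more than $1/3$ to $\Phi(\rho)$.

For type 1, the inclusion $Q_1\subset Q_2^-$ gives $\nu(Q_1)\le\nu(Q_2)/2$. Hence $H_{Q_1}\ge\sqrt2H_{Q_2}$, and (5.6) holds.

For type 4, we have $\beta_Q=\rho\,w_Q^{1/q}\ell_Q^{-d/q}$, and $w_Q$ increases as $\ell_Q$ decreases. Hence (5.6) holds with $\zeta=2^{d/q}$.

For type 3, we have $e^{-q/2}w_Q\le\phi_Q\le w_Q$. By (2.2), the maximal cubes of this type carry a fixed fraction of its contribution. They are disjoint, so (5.6) is vacuous.

Passing to a finite subfamily proves the claim.

Now suppose that $x\in Q_1^-\cap Q_2^-$ for distinct cubes of $\mathcal F$. Their sides differ, and if $Q_1$ is the smaller then $Q_1\subset Q_2^-$. By (5.6), the numbers $\beta_Q$ with $x\in Q^-$ form a sequence whose successive ratios are at least $\zeta$. The same is true of $\beta_Q^q$ and of $\ell_Q^{-m}H_Q$. We shall use the following consequence:

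$$\text{any sum of terms of one of these sequences is at most }C\text{ times its largest term.} \tag{5.7}$$

(c) *A random function.* Let $\eta_Q$, $Q\in\mathcal F$, be independent Bernoulli variables with means

$$\pi_Q=\alpha\exp(-H_Q^2\nu(Q)).$$

By (5.5) we can choose $\alpha\le1/2$ so that $\sum\pi_Qy_Q=c_3$. Put

$$f_\eta=\kappa\sum_{Q\in\mathcal F}\eta_QH_Q\psi_Q,\qquad X=\sum_{Q\in\mathcal F}\eta_Qy_Q .$$

By (5.1) and (5.7),

$$\|f_\eta\|_{m,p}\le C\kappa\big\|(\eta_Q\ell_Q^{\,d/p-m}H_Q)_Q\big\|_{\ell_p},\qquad |f_\eta|_{k,q}\le C\rho X^{1/q}.$$

Recall that $\ell_Q^{\,d/p-m}H_Q\le Ly_Q^{1/p}$. Thus, on the event $X\le2$, we have $f_\eta\in\mathcal K$ and $|f_\eta|_{k,q}\le C_2\rho$.

Let $\tilde f=\hat f$ if $|\hat f|_{k,q}\le2C_2\rho$, and $\tilde f=0$ otherwise. On the event $X\le2$,

$$|\tilde f-f_\eta|_{k,q}\le\min\big(|\hat f-f_\eta|_{k,q},\ 3C_2\rho\big). \tag{5.8}$$

(d) *The error.* Define

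$$A_Q=\{x\in Q^-:\ |\nabla^k(\tilde f-f_\eta)(x)|\ge c_2\kappa\beta_Q/2\}.$$

By (5.7), $\sum_Q\beta_Q^q1_{A_Q}\le C|\nabla^k(\tilde f-f_\eta)|^q$ pointwise. Integration gives

$$|\tilde f-f_\eta|_{k,q}^q\ge c\sum_{Q\in\mathcal F}\beta_Q^q\,|A_Q|. \tag{5.9}$$

Fix $Q$ and condition on all $\eta_{Q'}$ with $Q'\ne Q$. With probability at least $1/2$ they satisfy $\sum_{Q'\ne Q}\eta_{Q'}y_{Q'}\le1$. In that case $X\le2$ for both values of $\eta_Q$.

Let $\mathbb P^0$ and $\mathbb P^1$ be the laws of the data for $\eta_Q=0$ and $\eta_Q=1$. For fixed data, (5.2) and the triangle inequality show that the two corresponding values of $|A_Q|$ add up to at least $c_2\ell_Q^d$. The conditional expectation of $|A_Q|$ is therefore at least

$$c_2\ell_Q^d\int\min\big((1-\pi_Q)\,d\mathbb P^0,\ \pi_Q\,d\mathbb P^1\big)\ \ge\ c_2\ell_Q^d\,\pi_Q\,\mathbb P^1\Big(\frac{d\mathbb P^1}{d\mathbb P^0}\le\frac{1-\pi_Q}{\pi_Q}\Big).$$

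Under $\mathbb P^1$, the logarithm of the likelihood ratio is normal with mean

$$\tfrac12\kappa^2H_Q^2\int\psi_Q^2\,d\nu\ \le\ H_Q^2\nu(Q)\ \le\ \log\frac{1-\pi_Q}{\pi_Q}.$$

So the last probability is at least $1/2$. Inserting this in (5.9), we obtain

$$\mathbb E\big[1_{\{X\le2\}}|\tilde f-f_\eta|_{k,q}^q\big]\ge c\sum_{Q\in\mathcal F}\pi_Q\beta_Q^q\ell_Q^d=c\,c_3\,\rho^q .$$

By (5.8) the variable inside the expectation is at most $(3C_2\rho)^q$. Hence it exceeds $c\rho^q$ with probability at least some $c_*>0$. Using (5.8) once more, we find a value of $\eta$ with $f_\eta\in\mathcal K$ for which the assertion holds. ∎

*Proof of Theorem 1.1.* The upper bounds are in Theorem 4.1. Theorem 5.2 gives $R\ge c\rho_*$. It also gives $R_\tau\ge c\rho_*$ for $\tau\ge\tau_0:=\max(2,\log(2/c_*))$.

Take $g$ from Lemma 5.1 and put $A=\{|\hat f|_{k,q}\ge|g|_{k,q}/2\}$. If $R_\tau<|g|_{k,q}/2$, some estimator has $\mathbb P_0(A)\le e^{-\tau}$ and $\mathbb P_g(A)\ge1-e^{-\tau}$. Then (5.4) gives $(1-e^{-\tau})^2\le e^{-3\tau/4}$, which is false for $\tau\ge2$. Thus $R_\tau\ge c\,\omega(\tau)$. ∎

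## 6. Error Bounds When the Ball Is Unknown

We combine Theorem 1.1 with the selection rule of Lepski [12] and the two-point argument of Brown and Low [4].

*Proof of Theorem 1.2.* (i) For $i\ge0$, let $j(i)$ be the largest $j$ with $a_j\le2^ia_0$. Let $g_i$ be the estimator (4.1) for $\mathcal K_{j(i)}$. Write $j=j(i)$ and $K=2^ia_0/a_j\ge1$. Then

$$1+i\log2=\tau_j+\log K\le K\tau_j .$$

Lemma 2.2 and the hypothesis give

$$\omega_j\big(3(1+i\log2)\big)\le\sqrt{3K}\,a_j\le\sqrt3\cdot2^ia_0 .$$

By (4.3), there is a constant $C_3$ such that

$$\mathbb P_f\big(|g_i-f|_{k,q}>C_32^ia_0\big)\le8^{-i}\qquad(f\in\mathcal K_{j(i)}). \tag{6.1}$$

Let $\hat\imath$ be the least $i$ such that $|g_i-g_{i'}|_{k,q}\le2C_32^{i'}a_0$ for all $i'\ge i$. It exists because the sequence $(g_i)$ is eventually constant. Our estimator is $g_{\hat\imath}$.

Now fix any $j$ and $f\in\mathcal K_j$. Let $i_0$ be the least $i$ with $a_j\le2^ia_0$. The balls are nested, so (6.1) applies to $f$ for all $i\ge i_0$. Let $I$ be the least $i\ge i_0$ such that $|g_{i'}-f|_{k,q}\le C_32^{i'}a_0$ for all $i'\ge i$. Then $\hat\imath\le I$, and so

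$$|g_{\hat\imath}-f|_{k,q}\le|g_{\hat\imath}-g_I|_{k,q}+|g_I-f|_{k,q}\le3C_32^Ia_0 .$$

By (6.1), $\mathbb P(I=i+1)\le8^{-i}$ for $i\ge i_0$. Therefore $\mathbb E\,4^I\le4^{i_0}+8$. Since $2^{i_0}a_0\le2a_j$, assertion (i) follows.

(ii) Theorem 1.1 gives $\rho_j\le Ca_j$. Take $g\in\mathcal K_j$ from Lemma 5.1 with $\tau=\tau_j$. Put $G=|g|_{k,q}$ and $A=\{|\hat f|_{k,q}\ge G/2\}$. Since $0\in\mathcal K_0$, Chebyshev's inequality gives

$$\mathbb P_0(A)\le4a_0^2/G^2,\qquad \mathbb P_g(A^c)\le4a_j^2/G^2 .$$

If $G\ge3a_j$, then $\mathbb P_g(A)\ge1/2$, and (5.4) yields $G^2\le16e^{\tau_j}a_0^2\le16e\,a_j^2$. In either case $G\le7a_j$. Hence $\omega_j(\tau_j)\le Ca_j$. ∎

## 7. Convergence Rates for Particular Designs

We write $\asymp$ for equivalence up to constant factors. The first corollary shows what replaces (1.3) when the points are arbitrary.

**Corollary 7.1.** *Assume (1.1) and $p=q<\infty$. Then*

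$$R\asymp\min\Big\{L,\ \inf_b\Big[Lb^{m-k}+v\,b^{-k}\Big(b^d\sum_{\ell_Q=b}n_Q^{-q/2}\Big)^{1/q}\Big]\Big\},$$

*where $b$ runs over the side lengths occurring in $\mathcal D$, and $0^{-q/2}=\infty$.*

*Proof.* Put $A_Q=\rho^{-q}\ell_Q^{\,d-kq}\nu(Q)^{-q/2}$. Then $\phi_Q\asymp\min(1,A_Q)$ if $L\ell_Q^{m-k}\ge\rho$, and $\phi_Q=0$ otherwise. By Jensen's inequality, the sum of $A_{Q'}$ over the children of $Q$ is at least $2^{dq/2}A_Q$.

Let $b$ be the least dyadic number with $Lb^{m-k}\ge\rho$. It follows that $\Phi(\rho)\le C\sum_{\ell_Q=b}A_Q$. Conversely, $\Phi(\rho)\le c$ implies $\sum_{\ell_Q=b}A_Q\le1$. Since $\Phi(\rho)=0$ for $\rho>L$, Lemma 2.1 and Theorem 1.1 give the formula. ∎

If $n_Q\ge cnb^d$ for all cubes of side $b$, the square of the bracket for $q=2$ is at most a constant times $L^2b^{2(m-k)}+v^2/(nb^{2k+d})$. This is the form of (1.3) with $\lambda=b^{2m}$. In general it is the harmonic mean of the counts that matters, and the separation of the points plays no role.

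For independent points the counts may be replaced by their expectations, whatever the distribution.

**Corollary 7.2.** *Assume (1.1) and $L\le v$. Let $t_1,\dots,t_n$ be independent, with an arbitrary law $F$ on $\Omega$, and let $R$ be the minimax error given these points. Put $\bar\nu=nF/v^2$ and $\bar\rho=\rho_*(\bar\nu)$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$C_\delta^{-1}\bar\rho\le R\le C_\delta\,\bar\rho,$$

*where $C_\delta$ depends only on $\delta,\Omega,m,k,p,q$.*

*Proof.* If $n_Q\ge nF(Q)/2$, then $\phi_Q(\nu)\le\phi_Q(\bar\nu/8)$. By Chernoff's bound, the opposite event has probability at most $e^{-nF(Q)/8}$. On that event we use $\phi_Q(\nu)\le y^+:=\max Y_Q$. Since $H_Q(y^+)\le L\le v$, we have $y^+e^{-nF(Q)/8}\le\phi_Q(\bar\nu/8)$. Summing, and using Lemma 2.1(iii), we get

$$\mathbb E\,\Phi_\nu(3\bar\rho)\le2\Phi_{\bar\nu/8}(3\bar\rho)\le2 .$$

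Markov's inequality and Lemma 2.1(ii) give $\rho_*(\nu)\le C_\delta\bar\rho$ with probability at least $1-\delta/2$.

For the converse let $K=4/\delta$. Each cube satisfies $\nu(Q)>K\bar\nu(Q)$ with probability at most $1/K$. Hence, with probability at least $1-\delta/2$, such cubes carry at most half of the sum $\Phi_{\bar\nu}(\bar\rho/2)$, which exceeds $1$. In that case $\Phi_{\nu/K}(\bar\rho/2)\ge1/2$. Lemma 2.1(ii) and (iii) give $\bar\rho\le C_\delta\rho_*(\nu)$. Theorem 1.1 completes the proof. ∎

We end with a design density that vanishes at one point. For $d=1$ and $q=2$ such designs were studied by Antoniadis, Pensky and Sapatinas [1].

**Corollary 7.3.** *Let $\Omega$ be the unit ball, and let $F$ have density proportional to $|x|^\theta$, where $\theta\ge0$. Let $k=0$, $L=v=1$, $1\le p,q<\infty$ and $m>d/p$. Suppose that*

$$a:=\frac1q-\frac d{p(2m+d)}>0,$$

*and put $\theta_c=ad(2m+d)/m$. Then, as $n\to\infty$, the exact order of $R$ in probability is*

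$$\begin{cases}n^{-m/(2m+d)},&\theta<\theta_c,\\[2pt] n^{-m/(2m+d)}(\log n)^a,&\theta=\theta_c,\\[2pt] n^{-\gamma/(2m-2d/p+d+\theta)},&\theta>\theta_c.\end{cases} \tag{7.1}$$

*Proof.* Constants may now depend on $\theta$. Let $\rho$ be the quantity (7.1). By Corollary 7.2 and Lemma 2.1, it suffices to show that $\Phi_{\bar\nu}(\rho)\asymp1$.

Group the cubes by their side $\ell$ and by the dyadic number $t$ with $t\le\ell+\operatorname{dist}(0,Q)<2t$. A group has $O((t/\ell)^d)$ members, and this order is attained when $\ell/t$ is small and $t\le1/4$. Each member has $\bar\nu(Q)\asymp\sigma^{-2}$, where $\sigma=(n\ell^dt^\theta)^{-1/2}$.

Put $A=\ell^d\sigma^q/\rho^q$ and $B=\ell^{d-mp}\sigma^p$. If $H_Q(y)=u\sigma$, then $y=Au^q$, and $y\in Y_Q$ means $Bu^p\le Au^q\le1$. Hence

$$\phi_Q\le CA\min(1,A/B)^M,\qquad\text{and}\qquad\phi_Q\ge cA\ \text{ if }B\le A\le1 .$$

Here $M=q/(p-q)$ if $q<p$, and $M$ is any fixed large number if $q\ge p$.

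For fixed $t$, the ratio $A/B$ is proportional to $\ell^{(p(2m+d)-qd)/2}$, which is a positive power of $\ell$. Also $(t/\ell)^dA$ is proportional to $\ell^{-dq/2}$. Let $\ell(t)$ solve $A=B$. The upper bounds for the groups then decrease geometrically on both sides of $\ell(t)$. Their sum is at most $CS(t)$, where $S(t)$ is the value of $(t/\ell)^dA$ at $\ell(t)$. Solving for $\ell(t)$ gives

$$S(t)=\big(n^{-m/(2m+d)}/\rho\big)^{1/a}\,t^{\,d(1-\theta/\theta_c)} .$$

Let $b=\rho^{1/\gamma}$. The groups with $t<b$ contribute nothing if $q\ge p$. If $q<p$ they contribute at most $C$, by (2.2). Thus

$$\Phi_{\bar\nu}(\rho)\le C+C\sum_{b\le t\le1}S(t).$$

This is bounded in all three cases. In the third case one uses that $A=B=1$ at $\ell=t=b$, so that $S(b)=1$.

If $\theta\le\theta_c$ and $\epsilon>0$ is small, then $\ell(t)/t\to0$ and $A\to0$ at $\ell(t)$, uniformly for $n^{-\epsilon}\le t\le1/4$. Each such $t$ contributes at least $cS(t)$, and the sum is at least $c$. If $\theta>\theta_c$, a cube at the origin with side in $[b,2b)$ already has $\phi_Q\ge c$. ∎

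In the third case of (7.1), a single cube at the origin also gives, in probability,

$$\omega(\log n)\ge c\,(\log n/n)^{\gamma/(2m-2d/p+d+\theta)} .$$

Suppose that an estimator has error at most $n^{-\epsilon}R$ on some smaller Sobolev ball. By Theorem 1.2(ii), its error on $\mathcal K$ then exceeds $R$ by at least a constant times $(\log n)^{\gamma/(2m-2d/p+d+\theta)}$. For such designs no rule for choosing the smoothing parameter from the data can be minimax on both balls, even though the loss is an integral over $\Omega$.
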